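\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{When Can First- and Second-Order Adaptive Algorithms\\ Accept Every Step?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region and adaptive regularization methods use the ratio of actual to predicted decrease to adjust a parameter and to reject poor steps. We determine exactly when rejection can be removed in convex optimization. For first- and second-order models, all regularization powers, and all update rules given by thresholds and factors, convergence survives if and only if the method is the first-order trust-region method and its constants satisfy an explicit inequality. Every other method has an attracting cycle on a smooth strongly convex function. When the inequality is strict, we prove the complexity bounds of gradient descent, without knowledge of problem constants and also with sampled gradients and unreliable ratios. For quadratic regularization whose step size grows by a factor $1+\delta$ after a success, convergence breaks down at condition number $\delta^{-1+o(1)}$.
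\end{abstract}

\section{Introduction and related work}

We study the role of step rejection in adaptive methods for
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is convex, differentiable, and attains its minimum $f^*$.

Trust-region methods \cite{cgt} and adaptive regularization methods \cite{arc,birgin} compare the decrease of $f$ with that of a Taylor model. If the agreement is poor, they make the next step more conservative and discard the current one. The two families share a single convergence theory \cite{toint13}, and the regularization parameter is commonly read as an inverse radius. Rejection is part of that theory, of its nonmonotone versions \cite{toint97}, and of its stochastic versions \cite{storm,blanchet,paquette}. Structural conditions on radius updates are studied in \cite{rieussec}.

In machine learning there is a reason to avoid rejection: discarding a step according to the batch that produced it biases the gradient estimate. Lotfi, Bonniot de Ruisselet, Orban and Lodi \cite{lotfi} first analyze a regularization method with rejection, ARIG. In their practical method, ARAS, they keep the ratio test but accept every step. They report good performance, suggest that ARAS may converge globally, and leave its analysis open. Their design raises a question about the whole family. \emph{Is the feedback of the ratio test enough for convergence if no step is ever undone?}

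The closest methods with guarantees control the step differently. TRish \cite{trish}, which inspired ARAS, uses prescribed parameter sequences. The regularization method of \cite{offo} does not evaluate $f$ and forces its parameter to grow with the steps taken. Adaptive gradient descent \cite{malitsky} and auto-conditioned methods \cite{lilan,jilan} bound the step size by the inverse of a measured curvature, so it can drop by an arbitrary factor at once. Multiplicative updates also appear in the bold driver heuristic \cite{vogl,battiti} and in Rprop \cite{rprop}, whose original forms undo bad moves. We know of no earlier characterization of the ratio tests that work without rejection.

\subsubsection*{Notation}

The norm $\|\cdot\|$ is Euclidean, $t^+=\max(t,0)$, and $\phi_k=f(x_k)-f^*$. The class $\mathcal F$ consists of the strongly convex $C^\infty$ functions, in any finite dimension, whose gradient and Hessian are Lipschitz. A $\mu$-strongly convex function with $L$-Lipschitz gradient has condition number at most $L/\mu$.

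\subsection{Framework and definitions}

Let $g_k=\nabla f(x_k)$ and $T_k(s)=f(x_k)+g_k^\top s+\frac12s^\top B_ks$. A method is \emph{first-order} if $B_k=0$ and \emph{second-order} if $B_k=\nabla^2f(x_k)$. Given $\Delta_k>0$, its step $s_k$ solves
\begin{equation}\label{eq:sub}
\text{(TR)}\quad\min_{\|s\|\le\Delta_k}T_k(s)
\qquad\text{or}\qquad
\text{(REG)}\quad\min_s\ T_k(s)+\frac{\|s\|^q}{q\Delta_k^{q-1}},
\end{equation}
where $q>1$ is fixed. The usual regularization parameter is $\sigma_k=\Delta_k^{1-q}$.

An \emph{update rule} consists of thresholds and factors
\[
0=\eta_0<\eta_1<\dots<\eta_p<1,\qquad
0<\gamma_0\le\dots\le\gamma_p,\qquad \gamma_0<1<\gamma_p .
\]
The \emph{zone} of $\rho\in\R$ is the largest $i$ such that $\eta_i\le\rho^+$.

\begin{algorithm}[ht]
\caption{Ratio test without rejection}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x_0$, an update rule, and $0<\Delta_0\le\Delta_{\max}$.
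\FOR{$k=0,1,\dots$}
\STATE Stop if $g_k=0$. Otherwise, compute $s_k$ from \eqref{eq:sub} and set $x_{k+1}=x_k+s_k$.
\STATE Find the zone $i$ of $\rho_k=\big(f(x_k)-f(x_{k+1})\big)/\big(T_k(0)-T_k(s_k)\big)$.
\STATE Set $\Delta_{k+1}=\min(\Delta_{\max},\gamma_i\Delta_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With exact data and fixed update factors, the transient phase of ARAS is first-order REG with $q=2$, $p=1$ and $\Delta_{\max}=1/\sigma_{\min}$. Second-order REG with $q=3$ is cubic regularization.

\subsection{Contributions and organization}

Section~\ref{sec:main} gives a necessary and sufficient condition for Algorithm~\ref{alg} to converge on convex functions. It separates trust regions from regularization, and first-order from second-order models. Section~\ref{sec:stoch} proves complexity bounds for the surviving method under adaptive sampling conditions. Section~\ref{sec:threshold} locates the condition number at which the update of ARAS fails. Section~\ref{sec:final} lists what remains open. The proofs are in Appendix~\ref{app}.

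\section{An exact condition for convergence without rejection}\label{sec:main}

We call an update rule \emph{admissible} if there is $c>0$ such that
\begin{equation}\label{eq:C}
c\,(\gamma_i^2-1)\le 2\eta_i-1\qquad(i=0,\dots,p).
\end{equation}
The case $i=0$ forces $c>1$. With a single threshold, admissibility reads
\begin{equation}\label{eq:C1}
\gamma_1^2-1\le(2\eta_1-1)(1-\gamma_0^2).
\end{equation}

\begin{theorem}\label{thm:main}
Fix the order of the model, the subproblem in \eqref{eq:sub}, and the update rule.
\begin{enumerate}
\item[(i)] Suppose that the method is first-order TR and that the rule is admissible. For every differentiable convex $f$ with a minimizer, every $x_0$ and $\Delta_0$, and finite or infinite $\Delta_{\max}$, Algorithm~\ref{alg} stops at a minimizer or converges to one.
\item[(ii)] In every other case, and for every finite $\Delta_{\max}$, there are $f\in\mathcal F$ and a nonempty open set of points $x_0$ from which Algorithm~\ref{alg} with $\Delta_0=\Delta_{\max}$ approaches a periodic orbit that contains no stationary point. For REG, one variable suffices.
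\end{enumerate}
\end{theorem}

An admissible rule must shrink the radius whenever $\rho_k<1/2$, and its factors must be smaller than $\sqrt2$. The textbook rule with thresholds $1/4,3/4$ and factors $1/4,1,2$ \cite{nw} violates both requirements. The factors $0.5$ and $1.2$ of Rprop, combined with $\eta_1=0.8$, satisfy \eqref{eq:C1} strictly.

In our examples, $\Delta_{\max}$ serves only to close the sequence of radii exactly. If all factors are integer powers of $\gamma_p$, as in the textbook rule, it never alters an update, and the same cycles occur with $\Delta_{\max}=\infty$.

\subsection{Convergence analysis}

A first-order TR step has length $\Delta_k$ however steep $f$ is, so it increases the squared distance to a minimizer by at most $\Delta_k^2$. Shrinking the radius pays for this loss. In turn, a ratio above $1/2$ certifies a decrease in distance that pays for an expansion.

\begin{lemma}\label{lem:pot}
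Consider first-order TR with a rule satisfying \eqref{eq:C}. Let $x^*$ be any minimizer, $\alpha_k=\Delta_k/\|\nabla f(x_k)\|$ and $\Phi_k=\|x_k-x^*\|^2+c\Delta_k^2$. Then
\[
\Phi_{k+1}\le\Phi_k-2\alpha_k\min(\phi_k,\phi_{k+1}).
\]
\end{lemma}

The distance estimate behind the lemma is the classical one for subgradient steps \cite{polyak}. Adding a squared radius to a potential is familiar from \cite{storm,blanchet}, where it is added to the objective value.

\subsection{Construction of cycles}

As in \cite{gdt}, we first choose a periodic trajectory and then interpolate a function. For data $(x_i,f_i,g_i)$, write
\[
D_{ij}=f_i-f_j-g_j^\top(x_i-x_j).
\]
The next lemma is a consequence of known interpolation theorems \cite{thg,azagra}.

\begin{lemma}\label{lem:real}
Let $0<\mu\le h_i\le L$, and let finitely many data satisfy
\begin{equation}\label{eq:interp}
D_{ij}>\|g_i-g_j\|^2/L+2\mu\|x_i-x_j\|^2\qquad(i\ne j).
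\end{equation}
There is $f\in\mathcal F$ with $\mu I\preceq\nabla^2f\preceq2LI$ that coincides near each $x_i$ with
\[
Q_i(x)=f_i+g_i^\top(x-x_i)+\tfrac12h_i\|x-x_i\|^2 .
\]
In particular, such $f\in\mathcal F$ exists, for some $\mu$ and $L$, whenever all $h_i>0$ and $D_{ij}>0$ for $i\ne j$.
\end{lemma}

\begin{lemma}\label{lem:attr}
Let $(x_k,\Delta_k)$ be a periodic orbit of Algorithm~\ref{alg} such that $g_k\ne0$, $f=Q_k$ near $x_k$ with $h_k>0$, and no ratio equals one of $\eta_1,\dots,\eta_p$. For first-order REG, assume $h_k\|s_k\|<\min(1,q-1)\|g_k\|$. For TR, assume $h_k\Delta_k<\|g_k\|$ and that the $g_k$ are not all parallel. Then the orbit attracts every run that starts close enough to $x_0$ with radius $\Delta_0$.
\end{lemma}

For REG, we choose the gradient at one point so that the step throws the iterate back to the top of a gentle slope. For TR this freedom is absent, and we must show that Lemma~\ref{lem:pot} has no slack. If \eqref{eq:C} fails, some sequence of zones lets the distance to a reference point grow while the radius stays in a fixed range. We realize that sequence by using a new coordinate at each step, with function values on widely separated scales. Convex functions built from prescribed nested level sets are used for other methods in \cite{bolte}. Finally, a second-order model can predict almost as little as half the first-order decrease. This lowers every effective threshold below $1/2$, where no rule is admissible.

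\section{A stochastic method with adaptive sampling and no rejection}\label{sec:stoch}

\subsection{Formulation}

At iteration $k$ of first-order TR, we obtain an estimate $N_k>0$ of $\|\nabla f(x_k)\|$ and then a gradient estimate $\bar g_k$. We set
\begin{equation}\label{eq:stoch}
x_{k+1}=x_k-\frac{\Delta_k}{N_k}\,\bar g_k,\qquad
\rho_k=\frac{f(x_k)-f(x_{k+1})}{\Delta_kN_k},
\end{equation}
and update the radius using the zone of an estimate $\bar\rho_k$ of $\rho_k$.

\begin{assumption}\label{as:acc}
Conditionally on the past, whenever $\nabla f(x_k)\ne0$:
\begin{enumerate}
\item[(a)] $\nu_k=\|\nabla f(x_k)\|/N_k$ satisfies $\E(\nu_k-1)^2\le\omega^2$;
\item[(b)] given also $N_k$, $\E\bar g_k=\nabla f(x_k)$ and $\E\|\bar g_k-\nabla f(x_k)\|^2\le\omega^2\|\nabla f(x_k)\|^2$;
\item[(c)] $|\bar\rho_k^{\,+}-\rho_k^+|\le\omega$ with probability at least $1-\omega$.
\end{enumerate}
\end{assumption}

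Part (b) is the norm test of adaptive sampling \cite{byrd}. Part (a) holds for $N_k=\|\tilde g_k\|$ if a separate estimate $\tilde g_k$ meets the condition $\|\tilde g_k-\nabla f(x_k)\|\le\omega\|\tilde g_k\|$ of ARIG. Part (c) allows arbitrary errors with probability $\omega$. The case $\omega=0$ is Algorithm~\ref{alg}.

\begin{assumption}\label{as:smooth}
There are $L_0>0$ and $L_1\ge0$ such that, whenever $L_1\|s\|\le1$,
\[
f(x+s)\le f(x)+\nabla f(x)^\top s+\tfrac12\big(L_0+L_1\|\nabla f(x)\|\big)\|s\|^2 .
\]
\end{assumption}

This is a form of the generalized smoothness of \cite{zhang}. A Lipschitz gradient corresponds to $L_1=0$.

\subsection{Convergence and complexity analysis}

\begin{theorem}\label{thm:rate}
Suppose that all inequalities in \eqref{eq:C} are strict. There are $\omega_0,C>0$, depending only on the rule and on $c$, with the following property. Let $f$ be convex with minimizer $x^*$, and let Assumptions~\ref{as:acc} and~\ref{as:smooth} hold with $\omega\le\omega_0$. Put $R^2=\|x_0-x^*\|^2+c\Delta_0^2$, and let $K_\epsilon$ be the first $k$ with $\phi_k\le\epsilon$. Then
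\begin{equation}\label{eq:rate}
\E K_\epsilon\le C\left[\frac{L_0R^2}{\epsilon}+L_1^2R^2+\frac{R^2}{\Delta_{\max}^2}+\ln\frac R{\Delta_0}\right].
\end{equation}
If $L_1=0$ and $f$ is $\mu$-strongly convex, the first term can be replaced by $(L_0/\mu)\ln(1+L_0R^2/\epsilon)$.
\end{theorem}

One may take $\Delta_{\max}=\infty$, and an initial radius that is too small costs only a logarithm. The first two terms have the form known for Polyak's step and for the tuned normalized gradient method \cite{gorbunov,vankov}, which use $f^*$ and the initial distance, respectively. The bounds are not accelerated, unlike those of \cite{lilan,jilan} for Lipschitz gradients. The required reliability of the ratio does not depend on $f$, and its errors need no moment bound. On the other hand, we assume convexity and unbiased gradients, which the frameworks of \cite{blanchet,paquette} do not require.

\section{The critical condition number of quadratic regularization}\label{sec:threshold}

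One might try to rescue regularization by letting the step size grow slowly. The next result determines how slow the growth must be.

\begin{theorem}\label{thm:thr}
Consider first-order REG with $q=2$, so that $x_{k+1}=x_k-\Delta_kg_k$. Let $p=1$, $\eta_1=\eta$, $\gamma_0=1/b$ and $\gamma_1=1+\delta$, where $b>1$ and $0<\delta\le1$.
\begin{enumerate}
\item[(i)] If $f$ has condition number at most $\eta(1-1/b)/(2\delta)$, then $\phi_k\to0$ R-linearly from every initialization.
\item[(ii)] The conclusion of Theorem~\ref{thm:main}(ii) holds for a function of two variables with condition number at most
\[
\frac{2\cdot10^5\,b^3}{\eta(1-\eta)^2\,\delta}\,
\exp\sqrt{2\ln b\,\ln\frac4{(1-\eta)\delta}} .
\]
\end{enumerate}
For fixed $b$ and $\eta$, the critical condition number is therefore $\delta^{-1+o(1)}$ as $\delta\to0$.
\end{theorem}

To be safe at condition number $\kappa$, the method must spend $\kappa^{1-o(1)}$ iterations on each doubling of its step size. That is about the time in which gradient descent with a fixed step halves the error.

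\begin{remark}
ARAS also switches to decreasing step sizes when a running sum of inner products of same-batch gradients becomes negative. Theorem~\ref{thm:thr} concerns its update without that switch. The switch does not ensure convergence either. Take the losses $L(x\pm1)^2/2$ with $0<L\le(1-\eta)\sigma_{\min}$, and batches of size $m_0$ drawn with replacement. A step multiplies the batch gradient by $1-L/\sigma_k>0$, so the switch never occurs. The batch ratio equals $1-L/(2\sigma_k)>\eta$, so $\sigma_k\le\sigma_0$. Each new iterate then has conditional variance at least $L^2/(\sigma_0^2m_0)$, and $\E\|\nabla f(x_k)\|^2$ does not tend to zero.
\end{remark}

\section{Conclusions and future work}\label{sec:final}

Without rejection, a radius and an inverse regularization parameter are no longer interchangeable. On convex problems, the ratio test alone suffices exactly for first-order trust regions that satisfy \eqref{eq:C}. With strict inequalities, this method provides the combination sought in \cite{lotfi}: adaptive steps, adaptive sampling, no rejection, and a complexity bound.

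Several questions remain. The two bounds in Theorem~\ref{thm:thr} differ by a subpolynomial factor. The dimension of our TR examples depends on the rule, so more rules may converge in a fixed dimension. For $\Delta_{\max}=\infty$, we proved necessity only for factors that are integer powers of $\gamma_p$. Finally, Theorem~\ref{thm:rate} counts iterations under Assumption~\ref{as:acc}, and we have not analyzed how to enforce that assumption from sample variances.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
The step is $-\alpha_kg_k$ and has length $\Delta_k$. By convexity,
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_k\phi_k+\Delta_k^2 .
\]
If $\rho_k$ is in zone $i$, then \eqref{eq:C} gives $c\Delta_{k+1}^2\le c\Delta_k^2+(2\eta_i-1)\Delta_k^2$. Adding the two bounds,
\[
\Phi_{k+1}\le\Phi_k-2\alpha_k\big(\phi_k-\eta_i\Delta_k\|g_k\|\big).
\]
For $i=0$, the parenthesis equals $\phi_k$. For $i\ge1$, we have $\phi_k-\phi_{k+1}\ge\eta_i\Delta_k\|g_k\|$, so it is at least $\phi_{k+1}$.
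\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Assume that the method does not stop. By Lemma~\ref{lem:pot}, the iterates and radii are bounded. A differentiable convex function is $C^1$, so the gradients are bounded too.

Suppose that $\liminf\phi_k>0$. Lemma~\ref{lem:pot} gives $\sum\alpha_k<\infty$, and hence $\Delta_k\to0$. Moreover, $\|g_k\|\ge\phi_k/\|x_k-x^*\|$ stays away from zero. Uniform continuity of $\nabla f$ on bounded sets yields $\rho_k\to1$. The radii are then eventually nondecreasing, a contradiction.

Thus a subsequence $(x_k)_{k\in\mathcal K}$ converges to a minimizer, which we take as $x^*$ in $\Phi_k$. We have
\[
\|x_{k-1}-x^*\|^2\ge\big(\Delta_{k-1}-\|x_k-x^*\|\big)^2,\qquad
c\Delta_k^2\le(c+2\eta_p-1)\Delta_{k-1}^2,
\]
and therefore
\[
\Phi_{k-1}-\Phi_k\ge2(1-\eta_p)\Delta_{k-1}^2-2\Delta_{k-1}\|x_k-x^*\| .
\]
The left side tends to zero, so $\Delta_{k-1}\to0$ along $\mathcal K$. Hence $\Phi_k\to0$ along $\mathcal K$. Since $\Phi_k$ is nonincreasing, $x_k\to x^*$.
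\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
We use the following theorem \cite{azagra}; see \cite{thg} for finite sets. Let $S\subset\R^n$, and let $F:S\to\R$ and $G:S\to\R^n$ satisfy
\begin{equation}\label{eq:AM}
F(x)-F(y)-G(y)^\top(x-y)\ge\|G(x)-G(y)\|^2/(2L)\qquad(x,y\in S).
\end{equation}
Then $F$ has a convex extension to $\R^n$ whose gradient is $L$-Lipschitz and equals $G$ on $S$.

The $x_i$ are distinct because $D_{ij}+D_{ji}>0$. Let $\psi$ be a smooth radial probability density supported in the ball of radius $\epsilon$, and put $a_i=\frac12h_i\int\|z\|^2\psi(z)\,dz=O(\epsilon^2)$. Let $S$ be the union of the balls $S_i$ of radius $2\epsilon$ about the $x_i$. For small $\epsilon$, these balls are disjoint, and \eqref{eq:interp} persists between points of different balls for the data $(x,Q_i(x)-a_i,\nabla Q_i(x))$, $x\in S_i$.

On $S_i$, set $F=Q_i-a_i-\frac\mu2\|\cdot\|^2$ and $G=\nabla F$. Within one ball, \eqref{eq:AM} follows from $0\le h_i-\mu\le L$. Between different balls, it follows from the persisting inequality and
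\[
\|u-\mu v\|^2/(2L)\le\|u\|^2/L+\mu\|v\|^2 .
\]
Extend $F$ and let $f=(F+\frac\mu2\|\cdot\|^2)*\psi$. Then $f$ is $C^\infty$, its Hessian lies between $\mu I$ and $(L+\mu)I$, and its third derivative is bounded. Within distance $\epsilon$ of $x_i$, convolution adds exactly $a_i$, so $f=Q_i$ there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attr}]
Near $x_k$ the Hessian is $h_kI$, so the step is opposite to the gradient. Its length is a function $r(G)$ of $G=\|\nabla f(x)\|$. For TR, $r=\Delta_k$. For REG, $r$ solves
\begin{equation}\label{eq:len}
\iota\,h_kr+(r/\Delta_k)^{q-1}=G,
\end{equation}
where $\iota=0$ for first order and $\iota=1$ for second order. The Jacobian of $x\mapsto x+s$ is symmetric. Its eigenvalue along $g_k$ is $1-h_kr'(G)$, and its eigenvalue on the orthogonal complement is $1-h_kr/G$.

For REG, both lie in $(0,1)$. This follows from \eqref{eq:len} if $\iota=1$, and from the hypothesis and $r'=r/((q-1)G)$ if $\iota=0$. For TR, the first equals $1$ and the second lies in $(0,1)$. A nonzero vector whose norm is preserved over a period would then have to be parallel to every $g_k$.

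In all cases, the product of the Jacobians over a period has norm less than one. Nearby runs visit the same zones during that period and so have the same radii. The return map is thus a contraction near $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Replacing $f(x)$ by $Af(x/A)$ multiplies iterates and radii by $A$ and preserves ratios and condition numbers. We may therefore assume $\Delta_0=\Delta_{\max}=1$. We construct periodic data with $D_{ij}>0$ for $i\ne j$ that satisfy the hypotheses of Lemma~\ref{lem:attr}. Lemmas~\ref{lem:real} and~\ref{lem:attr} then give the result.

\medskip\noindent\textbf{Regularization.}
Let $m$ be the least integer with $\gamma_0\gamma_p^m\ge1$, and let $\Delta_k=\gamma_0\gamma_p^{k-1}$ for $1\le k\le m$. Choose numbers
\[
1>g_1>\pi_1>g_2>\pi_2>\dots>g_m>\pi_m>\eta_p .
\]
Let $r_k$ solve $\iota r_k+(r_k/\Delta_k)^{q-1}=g_k$, and define
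\[
x_k=\sum_{j=k}^mr_j,\quad f_k=\sum_{j=k}^m\pi_jr_j\quad(1\le k\le m),
\qquad x_0=f_0=0,\quad g_0=-\iota x_1-x_1^{q-1}.
\]
Take $h_k=1$ for second order. For first order, take the $h_k$ small enough for Lemma~\ref{lem:attr}.

By \eqref{eq:len}, the method moves from $x_0$ to $x_1$. This increases $f$, so the ratio is in zone $0$. It then visits $x_2,\dots,x_m,x_0$ with ratios at least $\pi_k/g_k>\eta_p$, and the radius returns to $1$. Along the real line, the derivatives $g_k$ and the chord slopes $\pi_k$ interlace in strictly increasing order. Hence all $D_{ij}$ with $i\ne j$ are positive.

\medskip\noindent\textbf{First-order TR with an inadmissible rule.}

\emph{Step 1: the zones.} Let $c^*>1$ be the maximum of $(1-2\eta_j)/(1-\gamma_j^2)$ over the zones with $\gamma_j<1$, attained at $j_-$. This value satisfies \eqref{eq:C} for those zones, so it violates \eqref{eq:C} for some zone $j_+$ with $\gamma_{j_+}\ge1$. Taking $c>1$ slightly below $c^*$, we find $\epsilon\in(0,1]$ such that
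\begin{equation}\label{eq:pump}
2\eta_j-1\le c(\gamma_j^2-1)-\epsilon\qquad(j\in\{j_-,j_+\}).
\end{equation}
Starting from $\Delta_1=\gamma_0$, we choose zones $i_1,\dots,i_m$, and hence radii, in three stages.
\begin{enumerate}
\item Use zone $0$ at least once, until the radius has a value $\bar\Delta$ with $c\gamma_p^2\bar\Delta^2\le\gamma_0^2$.
\item Use $j_-$ when $\Delta_k>\bar\Delta$ and $j_+$ otherwise. The radii stay in $[\gamma_0\bar\Delta,\gamma_p\bar\Delta]\subset(0,1)$. Continue until $\epsilon\sum\Delta_k^2$, summed over this stage, is at least $M=1/(1-\gamma_p^{-2})$.
\item Use zone $p$ until the radius returns to $\Delta_{m+1}=1$.
\end{enumerate}
Then $\Delta_k<1$ for $1\le k\le m$, and $\sum_{k=1}^m\Delta_k^2>1$. Furthermore,
\begin{equation}\label{eq:W}
W_k:=\sum_{l=1}^{k-1}(2\eta_{i_l}-1)\Delta_l^2\le0\qquad(1\le k\le m).
\end{equation}
Indeed, the terms of stage 1 are negative and the first equals $-\gamma_0^2$. By \eqref{eq:pump} and telescoping, each partial sum within stage 2 is at most $\gamma_0^2-\epsilon\sum\Delta_l^2$. The total is thus at most $-M$ when stage 2 ends, and stage 3 adds at most $M$.

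\emph{Step 2: the distances.} For $t\in[0,1]$, let $\tau_k=\eta_{i_k}+t(1-\eta_{i_k})$, and define $d_k\ge0$ backwards by
\[
d_{m+1}=0,\qquad d_k^2=\max\big(\Delta_k^2,\ d_{k+1}^2+(2\tau_k-1)\Delta_k^2\big).
\]
At $t=0$, \eqref{eq:W} gives $d_1^2=\max_k(W_k+\Delta_k^2)<1$. At $t=1$, $d_1^2=\sum_k\Delta_k^2>1$. By continuity, we can fix $t\in(0,1)$ with $d_1=1$. Then $\tau_k>\eta_{i_k}$, $d_m=\Delta_m$, and
\begin{equation}\label{eq:d}
d_k\ge\Delta_k,\qquad-\Delta_k^2<(2\tau_k-1)\Delta_k^2\le d_k^2-d_{k+1}^2\le\Delta_k^2 .
\end{equation}

\emph{Step 3: the points.} Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Put $x_0=x_{m+1}=0$ and $x_m=\Delta_me_m$. For $k=m-1,\dots,1$, set
\[
a_k=\frac{d_k^2+d_{k+1}^2-\Delta_k^2}{2d_{k+1}^2},\qquad
x_k=a_kx_{k+1}+\sqrt{d_k^2-a_k^2d_{k+1}^2}\;e_k .
\]
By \eqref{eq:d}, $0<a_k\le1$ and $a_kd_{k+1}^2<d_k^2$, so the square root is positive. Since $e_k$ is orthogonal to all later points, $\|x_k\|=d_k$ and $\|x_k-x_{k+1}\|=\Delta_k$. All coordinates are nonnegative. For $k<m$ and $k<j\le m+1$, this gives
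\[
(x_k-x_{k+1})^\top x_j=(a_k-1)\,x_{k+1}^\top x_j\le0 ,
\]
and the left side vanishes for $k=m$, $j=m+1$. Consequently,
\begin{equation}\label{eq:depth}
(x_k-x_{k+1})^\top(x_k-x_j)\ge\tfrac12(d_k^2-d_{k+1}^2+\Delta_k^2)\ge\tau_k\Delta_k^2
\qquad(1\le k<j\le m+1).
\end{equation}

\emph{Step 4: values and gradients.} At the origin, prescribe the value $0$ and the gradient $-x_1$. With $\eta_{p+1}=1$, choose $\eta_{i_k}<\pi_k<\min(\tau_k,\eta_{i_k+1})$. For $k=m,\dots,1$ in turn, set
\[
g_k=G_k(x_k-x_{k+1})/\Delta_k,\qquad f_k=\pi_kG_k\Delta_k,
\]
where $G_k>0$ is chosen as follows. For every $j>k$, \eqref{eq:depth} gives $D_{jk}\ge(\tau_k-\pi_k)G_k\Delta_k>0$. The data at $x_j$ are already fixed, so $D_{kj}>0$ once $G_k$ is large. For large $G_k$, the ratio $\pi_k-f_{k+1}/(G_k\Delta_k)$ also lies in the interior of zone $i_k$. We fix $G_k$ with both properties.

Since $\|x_1\|=1$, the step from the origin ends at $x_1$. It increases $f$, so the next radius is $\gamma_0$. The method then follows $x_1,\dots,x_m,0$ and recovers radius $1$. The gradients $g_1$ and $g_m$ are not parallel, and we take $h_k=\|g_k\|/(2\Delta_k)$.

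\medskip\noindent\textbf{Second-order TR.}
Choose $\beta\in(1/2,1)$ with $\beta\eta_p<1/2$. The rule with thresholds $\beta\eta_i$ and the same factors is inadmissible, as \eqref{eq:C} fails for $i=p$. Take the first-order cycle for that rule, but with $h_k=2(1-\beta)\|g_k\|/\Delta_k$. Since $h_k\Delta_k<\|g_k\|$, the second-order step equals the first-order step. Its predicted decrease is $\beta\Delta_k\|g_k\|$, so every ratio is divided by $\beta$. The original rule therefore selects the prescribed zones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Choose $\zeta\in(0,1]$ with $c(\gamma_i^2-1)\le2\eta_i-1-\zeta$ for all $i$. Define $\alpha_k$ and $\Phi_k$ as in Lemma~\ref{lem:pot}, and let $\E_k$ denote expectation given the past. Throughout, $k<K_\epsilon$.

\emph{Decrease of the potential.} Put $Y=\alpha_k\phi_k/\Delta_k^2$. The step is $-\alpha_k\nu_k\bar g_k$, so convexity and Assumption~\ref{as:acc}(a,b) give
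\[
\E_k\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\Delta_k^2\,\E_k[\nu_kY]+(1+\omega^2)(1+\omega)^2\Delta_k^2 .
\]
We also have $\rho_k^+\le\phi_k/(\Delta_kN_k)=\nu_kY$. By part (c), the selected zone $i$ satisfies $\E_k\eta_i\le\E_k\min(\nu_kY,1)+2\omega$. Take $\omega_0\le1/2$ so small that $(1+\omega_0^2)(1+\omega_0)^2-1+4\omega_0\le\zeta/2$. Then
\[
\frac{\E_k\Phi_{k+1}-\Phi_k}{\Delta_k^2}\le-2\E_k(\nu_kY-1)^+-\frac\zeta2\le-\frac\zeta2\,\E_k\max(\nu_kY,1).
\]
Since $\E_k\nu_k\ge1/2$, we obtain
\begin{equation}\label{eq:drift}
\E_k\Phi_{k+1}\le\Phi_k-\tfrac\zeta4\max(\alpha_k\phi_k,\Delta_k^2).
\end{equation}

\emph{Three kinds of iteration.} Let $\chi=(1-\eta_p)/4$ and $\hat\Delta=\min(\chi/L_1,\Delta_{\max}/\gamma_p)\in(0,\infty]$. Call iteration $k$ \emph{wide} if $\Delta_k>\hat\Delta$, \emph{long} if $\alpha_k>\chi/L_0$, and \emph{short} if it is neither. Fix an integer $K$, and let $n_w,n_l,n_s$ be the expected numbers of such iterations before $\tau=\min(K_\epsilon,K)$. Summing \eqref{eq:drift} gives
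\begin{equation}\label{eq:counts}
n_w\le\frac{4R^2}{\zeta\hat\Delta^2},\qquad
n_l\le\frac{4L_0R^2}{\zeta\chi\epsilon},\qquad
\E\Delta_\tau^2\le R^2 .
\end{equation}

Consider a short iteration. By Chebyshev's inequality, with conditional probability at least $1-3\omega$,
\[
|\nu_k-1|\le\sqrt\omega,\qquad
\|\bar g_k-\nabla f(x_k)\|\le\sqrt\omega\,\|\nabla f(x_k)\|,\qquad
|\bar\rho_k^{\,+}-\rho_k^+|\le\omega .
\]
On this event the step has length at most $4\Delta_k$, so Assumption~\ref{as:smooth} applies. As $L_0\alpha_k+L_1\Delta_k\le2\chi$, it yields
\[
\rho_k\ge(1-\sqrt\omega)^3-\chi(1+\sqrt\omega)^5\ge\eta_p+\omega
\]
if $\omega_0$ is small enough. In that case $\Delta_{k+1}=\gamma_p\Delta_k$. At every iteration, $\Delta_{k+1}\ge\gamma_0\Delta_k$. After reducing $\omega_0$ once more, short iterations thus satisfy $\E_k\ln(\Delta_{k+1}/\Delta_k)\ge\frac12\ln\gamma_p$. Summing and using Jensen's inequality,
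\[
\tfrac12n_s\ln\gamma_p-(n_w+n_l)\ln(1/\gamma_0)\le\E\ln(\Delta_\tau/\Delta_0)\le\ln(R/\Delta_0).
\]
We combine this with \eqref{eq:counts} and $\E\tau\le n_w+n_l+n_s$, and let $K\to\infty$ to obtain \eqref{eq:rate}.

\emph{Strong convexity.} At a long iteration,
\[
\max(\alpha_k\phi_k,\Delta_k^2)\ge\frac{\chi\mu}{2L_0}\max(\|x_k-x^*\|^2,\Delta_k^2).
\]
Hence $\E_k\Phi_{k+1}\le(1-\vartheta)\Phi_k$, where $\vartheta=\zeta\chi\mu/(8(1+c)L_0)$. Before $K_\epsilon$ we have $\Phi_k\ge2\epsilon/L_0$. By Jensen's inequality, the nonnegative quantity $\ln(1+L_0\Phi_k/\epsilon)$ decreases in conditional mean by at least $2\vartheta/3$ at long iterations, and does not increase in conditional mean at the others. Thus $n_l\le\frac3{2\vartheta}\ln(1+L_0R^2/\epsilon)$, which replaces the second bound in \eqref{eq:counts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}(i)]
We use $2\mu\phi_k\le\|g_k\|^2\le2L\phi_k$. Let $A=2L/(1-1/b)$, so that $A\delta\le\eta\mu$, and let $\Psi_k=\phi_k\exp(A\Delta_k)$.

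If $\rho_k\ge\eta$, then $\phi_{k+1}\le\exp(-2\eta\mu\Delta_k)\phi_k$ and $\Delta_{k+1}\le(1+\delta)\Delta_k$. Otherwise, $\phi_{k+1}\le(1+L^2\Delta_k^2)\phi_k\le\exp(L\Delta_k)\phi_k$ and $\Delta_{k+1}=\Delta_k/b$. In both cases,
\[
\Psi_{k+1}\le\exp(-\eta\mu\Delta_k)\Psi_k .
\]
Since $\rho_k\ge1-L\Delta_k/2$, we have $\Delta_k\ge\min(\Delta_0,2(1-\eta)/(bL))$ for all $k$. The claim follows from $\phi_k\le\Psi_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}(ii)]
Again let $\Delta_0=\Delta_{\max}=1$. The orbit oscillates with growing amplitude on the horizontal axis, jumps to the vertical axis, and descends slowly to the origin. Put
\[
\lambda=(1-\eta)\delta/4,\qquad J=2+\Big\lceil\sqrt{2\ln(1/\lambda)/\ln b}\,\Big\rceil .
\]

\emph{Step 1: the oscillation.} Let $U_0=0$, $U_1=1$, and $U_{k+1}=8b^{J-1-k}U_k$ for $1\le k<J$. Then $U_J\ge b^{(J-2)^2/2}\ge1/\lambda$. Set $\ell=U_J/\sqrt\eta$ and $x_{J+1}=(0,\ell)$. For $0\le k\le J$, define
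\[
x_k=((-1)^{k-1}U_k,0),\qquad\Delta_k=b^{-k},\qquad g_k=b^k(x_k-x_{k+1}),\qquad f_k=\tfrac12G_kU_k ,
\]
where $G_k$ is the modulus of the first component of $g_k$. Thus $G_k=b^k(U_k+U_{k+1})$ for $k<J$, $G_J=b^JU_J$, and $g_k^\top x_k=2f_k$. For $1\le k\le J$,
\begin{equation}\label{eq:G}
b^kU_k\le G_k\le9b^JU_k,\qquad\|g_k\|^2\le2G_k^2/\eta\le36b^Jf_k/\eta .
\end{equation}
Since $U_j\le U_{j+1}/8$, we also have $G_j\le\frac98G_k$ for $j<k$, and $G_j\le\frac14G_k$ for $j\le k-2$. In particular $f_0<\dots<f_J$, so the first $J$ ratios are negative.

\emph{Step 2: the descent.} Let $\alpha_j=b^{-J-1}(1+\delta)^j$, and let $m$ be least with $\alpha_m\ge1$. Then $\alpha_{m-1}\ge1/2$ and $\sum_{j<m}\alpha_j\le2/\delta$, so $P=\prod_{j<m}(1-\lambda\alpha_j)\in[1/2,1)$. Define
\[
w=\frac{P\ell}{1-P},\qquad\theta=\lambda w,\qquad\xi=\frac{(1-\eta)\theta^2}4,\qquad
v_j=(\ell+w)\prod_{i<j}(1-\lambda\alpha_i)-w .
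\]
We have $\theta\ge\lambda\ell\ge1$, $v_0=\ell$, $v_m=0$, and $v_{j+1}=v_j-\alpha_j(\theta+\lambda v_j)$. At $(0,v_j)$, $0\le j<m$, prescribe the gradient $(0,\theta+\lambda v_j)$ and the value
\[
V(v_j)=\theta v_j+\tfrac12\lambda v_j^2-\xi .
\]
Since $v_j\ge v_{m-1}\ge\theta/2$, it follows that $V(v_j)\ge\xi+\frac12\lambda v_j^2>0$.

The step from $x_J$ has actual decrease at most $f_J$ and predicted decrease at least $b^J\ell^2=2f_J/\eta$. Its ratio is below $\eta$, so the next step size is $\alpha_0$. The descent steps have ratio $1-\lambda\alpha_j/2$, except for the last one. That step ends at the origin, where the value is $0$, and its ratio is smaller by at most $\xi/(\theta v_{m-1})\le(1-\eta)/2$. All these ratios exceed $\eta$. The method therefore returns to the origin with step size $1$.

\emph{Step 3: interpolation.} Let $\Lambda=252b^J/(\eta(1-\eta))$. We claim that every ordered pair of distinct data points satisfies
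\begin{equation}\label{eq:claim}
\lambda\|x_i-x_j\|^2\le8D_{ij},\qquad\|g_i-g_j\|^2\le\Lambda D_{ij}.
\end{equation}
For two descent points at distance $d$, we have $D_{ij}=\lambda d^2/2$ and the gradients differ by $\lambda d$, so \eqref{eq:claim} holds.

For $0\le j<k\le J$,
\[
D_{jk}\ge f_k-G_kU_j\ge f_k/2,\qquad
D_{kj}=f_k+f_j-(-1)^{j+k}G_jU_k\ge f_k/2 .
\]
The last inequality uses the sign if $j=k-1$, and $G_j\le G_k/4$ otherwise. By \eqref{eq:G}, $\|x_j-x_k\|^2\le2U_k^2\le4f_k$ and $\|g_j-g_k\|^2\le7G_k^2/\eta\le126b^Jf_k/\eta$. This gives \eqref{eq:claim}.

Finally, consider $x_k$ with $k\le J$ and a descent point $y=(0,v)$. The two quantities $D_{ij}$ are
\[
f_k+\xi+\tfrac12\lambda v^2\qquad\text{and}\qquad V(v)+f_k-g_k^\top y .
\]
The second is at least the first because $g_k^\top y\le0$. The squared distance is $U_k^2+v^2\le2f_k+v^2$. Using \eqref{eq:G} and $\|g_0\|=1\le\theta$, the squared gradient difference is at most
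\[
3\big(\|g_k\|^2+\theta^2+\lambda^2v^2\big)\le\frac{108b^J}\eta f_k+\frac{24}{1-\eta}\,\xi+3\lambda^2v^2 .
\]
Hence \eqref{eq:claim} holds in this case too.

With $L=3\Lambda$ and $\mu=\lambda/32$, the right side of \eqref{eq:interp} is at most $\frac56D_{ij}$. Lemmas~\ref{lem:real} and~\ref{lem:attr}, with all $h_i=\mu$, give an attracting cycle for a function of condition number at most
\[
\frac{2L}\mu=\frac{192\Lambda}\lambda\le\frac{2\cdot10^5\,b^J}{\eta(1-\eta)^2\delta}.
\]
The stated bound follows from $b^J\le b^3\exp\sqrt{2\ln b\,\ln(1/\lambda)}$.
\end{proof}

\end{document}
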